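## ON THE DESCRIPTIVE COMPLEXITY OF LINEAR GLOBALIZATION PROPERTIES

Claude

*Autonomous unpublished manuscript*

Let $A$ be a non-empty compact subset of the Euclidean space $R^n$ and let $f$ be a real-valued function on $A$. An affine function $\phi$ is a *support* of $f$ at $p\in A$ if $\phi(p)=f(p)$ and $\phi\le f$ on $A$. It is a *local support* if the inequality is required only near $p$. The linear parts of these functions are the global and local subgradients of Rolewicz [8], [9].

We call $f$ *admissible* if it has a local support at every point and is locally convex in the sense of [9], that is, locally a supremum of affine functions. The set $A$ has the *linear globalization property* if every admissible function has a support at every point. It has the *Lipschitz linear globalization property* if this holds for the admissible functions which are Lipschitz.

---

2020 *Mathematics Subject Classification*: 52A01, 52A41, 03E15.

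*Key words and phrases*: globalization property, subgradient, exposed point, coanalytic set, Suslin operation.

---

Rolewicz [9, Propositions 5 and 10] found two obstructions to globalization: three collinear points with a gap between them, and a limit form of this involving a tangent direction. He remarked that they essentially decide the matter for connected plane sets. He also proposed sufficient conditions, and asked which subsets of a convex surface have the linear globalization property. We give lower bounds on the complexity of any answer, for both properties.

Let $\mathcal S_n$ be the space of non-empty compact sets in $R^n$ which lie in the boundary of their convex hull, or equivalently on the surface of a convex body. With the Hausdorff metric it is a Polish space. Let $\mathcal G_n\subset\mathcal L_n\subset\mathcal S_n$ consist of the sets with the linear and with the Lipschitz linear globalization property, respectively. We prove the following.

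- The families $\mathcal G_2$ and $\mathcal L_2$ are equal and Borel (Proposition 3).
- For $n\ge3$ neither $\mathcal G_n$ nor $\mathcal L_n$ is analytic, and $C^\infty$ closed curves already show this. The members of $\mathcal G_n$ containing no segment form a complete coanalytic family (Corollary 6).
- For $n\ge4$ the family $\mathcal L_n$ is not coanalytic either. For $n\ge6$ it lies outside the $\sigma$-algebra generated by the analytic sets (Corollary 9, the main result).

To interpret this, call a *test* any statement "there is $u$ with $(A,u)\in\mathcal R$", where $u$ runs over a Polish space and $\mathcal R$ is Borel. Here $u$ may be an infinite sequence of points, directions, functionals or compact sets. Both obstructions of [9] are tests, and the sets satisfying a test form an analytic family. Thus in $R^3$ no countable list of tests used as sufficient conditions captures either property. In $R^4$ no countable list of tests used as obstructions captures the Lipschitz property. In $R^6$ no countable Boolean combination of tests captures it.

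Convex functions on non-convex sets have since been studied as an extension problem [1], [10], but we know of no work on the complexity of globalization. The closest results concern the exposed points of a single compact convex set. These form a Borel set [2], which can be irregular in $R^3$ [3], [4]. Our curves code trees by small bumps, as in the usual proof of Mazurkiewicz's theorem on differentiable functions [7], [5, Section 33]. For descriptive set theory we refer to [5].

An admissible function is lower semicontinuous, hence bounded below. It is convex on each convex subset of $A$, so a local support at $p$ is a support on each such subset containing $p$.

**PROPOSITION 1.** *Let $f$ be bounded below on $A$, and let $\phi,h$ be affine with $h\ge0$ on $A$. If $\phi\le f$ on a neighbourhood in $A$ of $A\cap\{h=0\}$, then $\phi-Mh\le f$ on $A$ for large $M$.*

**Proof.** Outside an open such neighbourhood, $h$ has a positive lower bound and $\phi-f$ has an upper bound. ■

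A point $p\in A$ is *exposed* if some affine $h\ge0$ on $A$ vanishes there only at $p$. By Proposition 1, admissible functions have supports at exposed points. A point $p$ is exposed if and only if for each $j\geq 1$ there is an affine $\phi_j$ with

$$\phi_j(p)=1,\qquad \phi_j\le1\ \text{ on }A,\qquad \phi_j(q)\le0\ \text{ for }q\in A,\ |q-p|>1/j.\tag{1}$$

Indeed, take $\phi_j=1-M_jh$ in one direction, and $h=\sum c_j(1-\phi_j)$ with small $c_j>0$ in the other. Condition (1) is closed in $(A,p,\phi_j)$, and the space of affine functions is $\sigma$-compact. Hence being exposed is a Borel relation between $p$ and $A$.

The next proof uses the function introduced in [9, Propositions 5 and 10].

**PROPOSITION 2** (compare [9]). *Let $A$ have the Lipschitz linear globalization property, and let $p,q\in A$ with $[p,q]\not\subset A$. Then there is an affine $\phi$ with $\phi(p)=0$, $\phi(q)<0$ and $\phi\le0$ on $A$ near $p$. Moreover, $p$ does not lie strictly between $q$ and another point of $A$.*

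**Proof.** Choose $o\in[p,q]\setminus A$ and $0<d<\operatorname{dist}(o,A)$. Let $\ell$ be the line through $p,q$, and let $\Pi$ be the hyperplane through $o$ orthogonal to $\ell$. Put $f=\operatorname{dist}(\cdot,\ell)-d$ on the side of $\Pi$ containing $q$, and $f=(\operatorname{dist}(\cdot,\ell)-d)_+$ elsewhere.

The formulas agree near $A\cap\Pi$. So on $A$ the function $f$ is locally the restriction of a Lipschitz convex function, and therefore is admissible and Lipschitz. Its support $\phi$ at $p$ is as required. At a point of $A\cap\ell$ beyond $p$ we would have $\phi>0=f$. ■

By an *edge* we mean a one-dimensional face of $\operatorname{conv}A$, possibly $\operatorname{conv}A$ itself.

**PROPOSITION 3.** *We have $\mathcal G_2=\mathcal L_2$. A set $A\in\mathcal S_2$ belongs to this family if and only if each edge either is contained in $A$ or meets $A$ only in its endpoints, both exposed. The family is Borel.*

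**Proof.** Given an edge, choose affine coordinates $(u,v)$ in which it is $[0,1]\times\{0\}$ and $v\ge0$ on $A$.

Let $A\in\mathcal L_2$ and let an edge $[p,q]$ not be contained in $A$. By Proposition 2 it meets $A$ only in $p,q$. For the function $\phi$ given there, Proposition 1 yields $\phi-Mv\le0$ on $A$. Thus $(M+1)v-\phi$ exposes $p$. The same applies to $q$.

Conversely, assume the condition and let $f$ be admissible. We need only consider a point $p$ of an edge contained in $A$. A local support $\phi$ at $p$ satisfies $\phi\le f$ on the edge, and $A$ coincides with the edge near its inner points. By Proposition 1 it suffices to obtain $\phi-Mv\le f$ near an endpoint different from $p$, say $0$.

This is clear if $\phi(0)<f(0)$. Otherwise $f=\phi$ on $[0,p]$, so a local support $\psi$ at $0$ satisfies $\psi-\phi=au+bv$ with $a\le0$. The points of $A$ near $0$ and off the edge satisfy $u\le Cv$ for some $C$, since they are not interior to $\operatorname{conv}A$. At these points $f-\phi\ge(aC+b)v$. Hence $A\in\mathcal G_2$.

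The triples $(A,p,q)$ for which $[p,q]$ is an edge violating the condition form a Borel set, with countably many triples for each $A$. Its projection is Borel by the Lusin–Novikov theorem [5, 18.10]. ■

In higher dimensions there is a simple criterion for sets without segments.

**PROPOSITION 4.** *A compact set $A\subset R^n$ containing no non-degenerate segment has the linear globalization property if and only if all its points are exposed.*

**Proof.** Sufficiency follows from Proposition 1. Assume the property and fix $p\in A$. Let $B_r$ be the closed ball of radius $r$ about $p$.

Let $L_r$ be the affine hull of the smallest face of $\operatorname{conv}(A\cap B_r)$ containing $p$. These subspaces decrease with $r$, so they equal a fixed $L$ for small $r$. If $L\ne\{p\}$, choose $q\in A\cap L$ with $q\neq p$. The function $\phi$ of Proposition 2 vanishes on the face for small $r$, hence on $L$. This contradicts $\phi(q)<0$. So $p$ is extreme in $\operatorname{conv}(A\cap B_r)$ for small $r$.

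For such $r$ there is an affine $\psi$ with $\psi(p)>0$ and $\psi<0$ on $A\cap\partial B_r$. The function equal to $\psi_+$ on $A\cap B_r$ and to $0$ elsewhere is admissible. Its support at $p$ shows that $p\notin\operatorname{conv}(A\setminus B_r)$. As $r$ is arbitrarily small, $p$ is extreme in $\operatorname{conv}A$. This holds for every point of $A$.

Now let $f$ be the characteristic function of $A\cap\operatorname{int}B_{1/j}$. It has constant local supports. The convex hull of its epigraph is closed, being the sum of a compact convex set and a vertical half-line. By extremality, this hull contains no point $(q,t)$ with $q\in A$ and $t<f(q)$. Separation shows that $f$ is a supremum of affine functions. Thus $f$ is admissible, and its support at $p$ satisfies (1). ■

We write $2^{<\omega}$ and $2^\omega$ for the finite and the infinite sequences of zeros and ones, $|\sigma|$ for length, and $\sigma|k$ for the first $k$ terms. The subsets of $2^{<\omega}$ form a Cantor space. Put

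$$W=\{E\subset2^{<\omega}:\ \text{every }\beta\in2^\omega\text{ has only finitely many initial segments in }E\}.$$

The coding

$$(n_1,\dots,n_m)\mapsto 0^{n_1}1\cdots0^{n_m}1\tag{2}$$

reduces well-foundedness of trees on the natural numbers to membership in $W$. Therefore $W$ is *complete coanalytic*: it is coanalytic, and every coanalytic subset of $2^\omega$ is a continuous preimage of it [5, 27.1]. In particular, $W$ is not analytic.

**PROPOSITION 5.** *There are $C^\infty$ simple closed curves $\Gamma_E\in\mathcal S_3$, containing no segment and depending continuously on $E\subset 2^{<\omega}$, such that $\Gamma_E\in\mathcal G_3$ for $E\in W$ and $\Gamma_E\notin\mathcal L_3$ for $E\notin W$.*

**Proof.** Let $K\subset[0,1]$ be the middle-thirds Cantor set. Let $K_\sigma$ be its basic interval of length $3^{-|\sigma|}$, and $G_\sigma$ the open middle third of $K_\sigma$. Take $C^\infty$ functions $\rho,\tilde\rho:R\to[0,1]$ such that $\rho>0$ exactly on $(0,1)$, $\tilde\rho$ vanishes off $[1/4,3/4]$, and $\tilde\rho(1/2)=1$. Transfer them affinely from $(0,1)$ to $G_\sigma$, obtaining $\rho_\sigma,\tilde\rho_\sigma$. Let $w$ be smooth, zero on $[0,1]$ and positive elsewhere. With $a_k=2^{-k^2}$, choose $\kappa$ and $e$ so that

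$$\kappa''=w+\sum_\sigma a_{|\sigma|}\rho_\sigma,\qquad e=\sum_{\sigma\in E}a_{|\sigma|-1}9^{-|\sigma|}\tilde\rho_\sigma .$$

Both series converge uniformly with all derivatives. The function $\kappa$ is strictly convex, and $e=e'=0$ on $K$.

Put $D(c,x)=\kappa(x)-\kappa(c)-\kappa'(c)(x-c)$. There is $c_0>0$ such that, for $c\in K$, $x\in G_\sigma$ and $|\sigma|=k$,

$$D(c,x)\le a_k9^{-k}\ \text{ if }c\in K_\sigma,\qquad D(c,x)\ge c_0a_{k-1}9^{-k}\ \text{ if }c\notin K_\sigma.\tag{3}$$

The first bound holds because $\kappa''\le a_k$ on $K_\sigma$. For the second, integrate $|x-u|\kappa''(u)$ over a gap $G_\tau$ with $|\tau|<k$ separating $c$ from $K_\sigma$. On this gap $|x-u|\ge3^{-k-1}$.

Fix a $C^\infty$ closed convex curve in the strip $0\le z\le1$ of the $(x,z)$-plane which contains $[0,1]\times\{0,1\}$ and has positive curvature where $0<z<1$. It consists of the graphs of a convex function $z_-$ and a concave function $z_+$, which meet only at their ends. Let $\Gamma_E$ consist of the points

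$$(x,\kappa(x),z_+(x))\quad\text{and}\quad(x,\kappa(x),z_-(x)-e(x)).$$

This smooth curve lies on the convex surface $y=\kappa(x)$, has no three collinear points, and depends continuously on $E$.

Let $E\in W$. We show that all points are exposed. The two ends are exposed by means of $x$. Each other upper point is exposed by $y-z$ minus a tangent of the strictly convex function $\kappa-z_+$. The lower point over an inner point $c$ is exposed by $y+\delta z$ minus a tangent of $\kappa+\delta(z_--e)$, for small $\delta>0$, provided that

$$e(x)-e(c)-e'(c)(x-c)\le M\,D(c,x)$$

for some $M$ and all $x$ in the domain of $z_-$. For $c\notin K$ this follows from $\kappa''(c)>0$. For $c\in K$, (3) gives it on all $G_\sigma$ with $c\notin K_\sigma$. Only finitely many terms of $e$ remain, and their compact supports miss $c$. Thus $\Gamma_E\in\mathcal G_3$.

Let $E\notin W$, and choose $c$ lying in $K_\sigma$ for infinitely many $\sigma\in E$. Put $f=-\chi(z)$, where $\chi$ is smooth, equal to $0$ for $z\le1/3$ and to $1$ for $z\ge2/3$. Near a point of $\Gamma_E$ with $0<z<1$ we have $x=X(z)$ with $X''\ne0$. There $f$ is the restriction of $MX(z)-\chi(z)-Mx$, which is convex for a suitable real $M$. Elsewhere $f$ is locally constant. So $f$ is admissible and Lipschitz.

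A support at $(c,\kappa(c),0)$ would have the form $\phi=b_1(x-c)+b_2D(c,x)+b_3z$ on $\Gamma_E$. Differentiation along the lower arc gives $b_1=0$. The upper point over $c$ gives $b_3\le-1$. Consider the lower point over the midpoint of $G_\sigma$, where $\sigma\in E$, $c\in K_\sigma$ and $k=|\sigma|$ is large. By (3), at this point

$$\phi\ge(a_{k-1}-|b_2|a_k)9^{-k}>0=f,$$

a contradiction. ■

No tangent line of $\Gamma_E$ meets it again, so neither obstruction of [9] occurs in these curves.

**COROLLARY 6.** *For $n\ge3$ the families $\mathcal G_n$ and $\mathcal L_n$ are not analytic. The members of $\mathcal G_n$ containing no segment form a complete coanalytic family.*

**Proof.** Embedding $R^3$ in $R^n$ changes neither property, so Proposition 5 gives the lower bounds. By Proposition 4, the last family is defined by "every point is exposed", which is a coanalytic condition. ■

Corollary 6 leaves room for a complete list of obstructions. To exclude this for the Lipschitz property, we reverse the role of $W$. We surround the corner of a slightly bent segment by a tree of shorter bent segments. The Lipschitz condition passes a concave kink down every branch. If the angles tend to zero along one branch, no local support can absorb the kink.

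Put $\eta_k=2^{-4^k}$ and $\varepsilon_k=\eta_k^2$ for $k\geq 0$, so that $\eta_{k+1}=\varepsilon_k^2$. Given $E\subset2^{<\omega}$ and a finite or infinite sequence $\sigma=(\sigma_1,\sigma_2,\dots)$, put

$$N_E(\sigma)=\#\{k<|\sigma|:\sigma|k\in E\},\qquad\theta_\sigma=2^{-N_E(\sigma)},\qquad t_\sigma=1+\sum_{j=1}^{|\sigma|}(1+\sigma_j)\varepsilon_j ,$$

where $2^{-\infty}=0$. Then $1\le t_\sigma\le2$. If $j$ is the first place where $\sigma,\sigma'$ differ or exactly one of them is defined, then

$$|t_\sigma-t_{\sigma'}|\ge\varepsilon_j-2\sum_{i>j}\varepsilon_i\ge\varepsilon_j/2.\tag{4}$$

Let $0<\eta\le1/2$ and $\varepsilon=\eta^2$. In $R^4$, with coordinates $(s,y,\lambda,\mu)$, put

$$P_\sigma(s)=\big(s,\ \eta s+\varepsilon\theta_\sigma(s-1)_+,\ \varepsilon t_\sigma,\ \varepsilon^2t_\sigma^2\big).$$

Let $V_\emptyset=P_\emptyset([-1,2])$, and let $V_\sigma=P_\sigma([1-\eta_k,1+\eta_k])$ for $|\sigma|=k\ge1$. Each $V_\sigma$ consists of two non-collinear segments, its *legs*. For $\beta\in2^\omega$ let $Q_\beta=P_\beta(1)$.

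The *hinge* $H=H(E,\eta)$ is the union of all the sets $V_\sigma$ and all the points $Q_\beta$. Each $V_\sigma$ depends on finitely many coordinates of $E$. As $|\sigma|\to\infty$, the sets $V_\sigma$ approach the compact set $\{Q_\beta:\beta\in2^\omega\}$ uniformly, and that set does not depend on $E$. Hence $H$ is compact and continuous in $E$. Since $\mu=\lambda^2$ on $H$, quadratic polynomials in $\lambda$ are restrictions of affine functions.

**PROPOSITION 7.** (a) *A Lipschitz function on $H$ which is convex on each leg and has a local support at each $Q_\beta$ has a support at every point.*

(b) *If $E\in W$, then $-(s-1)_+$ is admissible on $H$.*

(c) *Let $f$ be admissible and $L$-Lipschitz on $H$, and let $b$ be the coefficient of $y$ in a local support at some $Q_\beta$. Then $f\circ P_\emptyset$ differs on $[-1,2]$ from a convex function by at most $\varepsilon(4L+|b|\theta_\beta)$. In particular, if $E\notin W$, the bound $4L\varepsilon$ holds.*

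**Proof.** (a) By (4), $(\lambda-\varepsilon t_\beta)^2$ exposes $Q_\beta$. Also by (4), $V_\sigma$ is open in $H$ and is the zero set of $(\lambda-\varepsilon t_\sigma)^2$. By Proposition 1 it suffices to find supports on $V_\sigma$. Take affine coordinates $(u,v)$ in its plane with the legs on the positive axes. If $\psi(u)$ is a support on the first leg, then $\psi(u)-Mv$ is a support on both for large $M$. The second leg is treated in the same way.

(b) By (a), it suffices to check that $-M(y-\eta s)-M(\lambda-\varepsilon t_\beta)^2$ is a support at $Q_\beta$ for large $M$. The inequality is clear at the points $Q_{\beta'}$. On $V_\sigma$ it reads

$$(s-1)_+\le M\varepsilon\theta_\sigma(s-1)_++M\varepsilon^2(t_\sigma-t_\beta)^2 .$$

If all proper initial segments of $\sigma$ are initial segments of $\beta$, then $\theta_\sigma\ge\theta_\beta>0$ and the first term suffices. Otherwise $\sigma$ first differs from $\beta$ at a place $j<|\sigma|$. Then $(s-1)_+\le\eta_{j+1}=\varepsilon_j^2\le4(t_\sigma-t_\beta)^2$, and the second term suffices.

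(c) Write $f_k=f\circ P_{\beta|k}$, $\theta_k=\theta_{\beta|k}$ and

$$d_k(u)=\frac{2f_k(1)-f_k(1-u)-f_k(1+u)}u\qquad(u>0).$$

Convexity on the legs makes $d_k$ non-increasing. Fix $0<r\le1$, and put $r_0=r$ and $r_k=\min(r,\eta_k)$ for $k\ge1$. Since

$$|P_{\beta|k}(s)-P_{\beta|(k-1)}(s)|\le\varepsilon(\theta_{k-1}-\theta_k)|s-1|+4\varepsilon\varepsilon_k,$$

we have

$$d_{k-1}(r_{k-1})\le d_{k-1}(r_k)\le d_k(r_k)+L\varepsilon\big(2(\theta_{k-1}-\theta_k)+16\varepsilon_k/r_k\big).$$

Now $r\varepsilon_k/r_k\le\eta_k$ and $\sum_{k\ge1}\eta_k\le1/8$. Summation gives $rd_0(r)\le rd_k(r_k)+4L\varepsilon$.

Let $\phi$ be the local support at $Q_\beta$. For large $k$ we have $r_k=\eta_k$ and $f\ge\phi$ on $V_{\beta|k}$, while $f-\phi=O(\varepsilon_{k+1})$ at the corner of $V_{\beta|k}$. The quotient $d_k$ formed with $\phi$ in place of $f$ equals $-b\varepsilon\theta_k$. Thus $\limsup d_k(r_k)\le|b|\varepsilon\theta_\beta$, and

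$$2f_0(1)-f_0(1-r)-f_0(1+r)\le\varepsilon(4L+|b|\theta_\beta)\qquad(0<r\le1).\tag{5}$$

Let $\Delta\geq 0$ be the difference between $f_0$ and its convex envelope, and let $(s_1,s_2)$ be a component of $\{\Delta>0\}$. The envelope is affine there and $\Delta(s_1)=\Delta(s_2)=0$. By convexity on the legs, $s_1<1<s_2$ and the maximum of $\Delta$ on this interval is $\Delta(1)$. For $r=\min(1-s_1,s_2-1)$ the left side of (5) is at least $\Delta(1)$. ■

We now let hinges converge to a Cantor family of parallel segments. For finite or infinite $\tau$ put $c_\tau=\sum_{0\le j<|\tau|}\tau_{j+1}\varepsilon_j$. For $|\tau|=k$ let $I_\tau=[c_\tau,c_\tau+2\varepsilon_k]$. The intervals $I_{\tau0},I_{\tau1}$ lie in $I_\tau$ at distance at least $\varepsilon_k/2$ from each other. Let $C_\tau$ be the chord of the parabola $\nu=x^2$ over $I_\tau$. On this chord $0\le\nu-x^2\le\eta_{k+1}$.

Let $\mathbf E=(E_\tau)_{\tau\in2^{<\omega}}$ be a family of subsets of $2^{<\omega}$. In $R^6$, with coordinates $(s,y,\lambda,\mu,x,\nu)$, define for $|\tau|=k$ and $\alpha\in2^\omega$

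$$\begin{aligned}
H_\tau&=H(E_\tau,\eta_k)\times\{(c_\tau,c_\tau^2)\},\\
S_\tau&=[-1,2]\times\{(0,\eta_{k+1},\eta_{k+1}^2)\}\times C_\tau,\\
F_\alpha&=[-1,2]\times\{(0,0,0,c_\alpha,c_\alpha^2)\}.
\end{aligned}$$

We call $k$ the *level* of the hinge $H_\tau$ and of the rectangle $S_\tau$. The rectangles serve to make local supports compatible across the segments $F_\alpha$.

Let $B(\mathbf E)$ be the union of all these sets. Let $A(E)$ be obtained by taking all $E_\tau=E$ and keeping only $F_\alpha$ and the hinges $H_{\alpha|k}$ for $\alpha=(0,0,\dots)$. Since $x=\nu=0$ there, we regard $A(E)$ as a subset of $R^4$.

The pieces of level $k$ lie within $O(\eta_k)$ of $\bigcup F_\alpha$. So both sets are compact and depend continuously on their parameters. They lie on the convex surface $\mu=\lambda^2$.

**PROPOSITION 8.** *We have*

$$B(\mathbf E)\in\mathcal L_6\iff\{\tau:E_\tau\in W\}\in W,\qquad\qquad A(E)\in\mathcal L_4\iff E\notin W.$$

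**Proof.** We treat $B=B(\mathbf E)$. For $A(E)$, omit everything concerning the pieces that were removed.

*Points with $\lambda>0$.* Let $f$ be Lipschitz on $B$ and admissible on each hinge and rectangle. We show that it has a support at each such point $p$.

The ranges $[\varepsilon_k,2\varepsilon_k]$ and $\{\eta_{k+1}\}$ of $\lambda$ are pairwise disjoint and accumulate only at $0$. The intervals $I_\tau$ of a given level are disjoint. Hence each hinge and rectangle is open in $B$. On the piece containing $p$ there is a support at $p$, by Proposition 7(a) or by convexity.

If $p\in H_\tau$, apply Proposition 1 with $h=(\lambda-\lambda(p))^2+\nu-2c_\tau x+c_\tau^2$. If $p\in S_\tau$, apply it first on the union of the rectangles of that level, with $h$ vanishing on $C_\tau$ and positive on the other chords of that level. Then apply it on $B$ with $h=(\lambda-\lambda(p))^2$.

*Sufficiency.* Assume $\{\tau:E_\tau\in W\}\in W$, and let $f$ be admissible and $L$-Lipschitz. Fix $p\in F_\alpha$ and a local support $\phi$ at $p$. The constants in $O(\cdot)$ below do not depend on the level or on the variable point.

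Let $g(s)$ be the restriction of $f$ to $F_\alpha$, and let $g_k(s)$ be its restriction to the copy of $V_\emptyset$ in $H_{\alpha|k}$. Then

$$|g_k(s)-g(s)|\le L\eta_k|s|+O(\varepsilon_k).\tag{6}$$

Since $E_{\alpha|k}\notin W$ for all large $k$, Proposition 7(c) shows that

$$g_k\ \text{ differs from a convex function by }O(\varepsilon_k).\tag{7}$$

This is the only use of the assumption on $\mathbf E$.

A local support at the point $s=0$ of $F_\alpha$ gives numbers $a_0,b_0$ such that

$$g_k(s)\ge g(0)+(a_0+b_0\eta_k)s-O(\varepsilon_k)\tag{8}$$

on a fixed neighbourhood of $0$. By (6), $g_k(0)=g(0)+O(\varepsilon_k)$. Applying (7) to the points $0,\delta s,s$, with a fixed small $\delta>0$, extends (8) to all $s\in[-1,2]$. In the limit, $g(s)\ge g(0)+a_0s$.

Let $\psi(s)=\psi(0)+as$ be the restriction of $\phi$ to $F_\alpha$, so that $\psi\le g$. We claim that for some $b$

$$g_k(s)\ge\psi(s)+b\eta_ks-O(\varepsilon_k)\qquad(-1\le s\le2).\tag{9}$$

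If $a=a_0$, take $b=b_0$ and use (8). If $a>a_0$, take $b=-L$. For $s\ge0$, (9) follows from (6). For $s\le0$ we have $g(s)\ge\psi(s)+(a-a_0)|s|$, so (6) gives (9) as soon as $2L\eta_k\le a-a_0$. The finitely many other $k$ affect only the constant. If $a<a_0$, take $b=L$ and argue symmetrically.

Replace the coefficient of $y$ in $\phi$ by $b$, and call the result $\tilde\phi$. Put

$$h=\lambda+\nu-2c_\alpha x+c_\alpha^2 .$$

Then $h\ge\lambda+(x-c_\alpha)^2$ on $B$. On $F_\alpha$ we have $h=0$ and $\tilde\phi=\phi\le f$. It remains to prove $f-\tilde\phi\ge-Mh$ on the other pieces. They are of three kinds.

Each point of $H_{\alpha|k}$ is within $O(\varepsilon_k)$ of the point of its $V_\emptyset$ with the same $s$. By (9), $f-\tilde\phi\ge-O(\varepsilon_k)$ on $H_{\alpha|k}$, while $h\ge\varepsilon_k$.

On $S_{\alpha|j}$ the function $f-\tilde\phi=f-\phi$ is convex. This rectangle has a point $p_j$ within $O(\eta_{j+1})$ of $p$, and there $f-\phi=O(\eta_{j+1})$. For a fixed small $\delta>0$, all large $j$ and all $q\in S_{\alpha|j}$, we have $f\ge\phi$ at $p_j+\delta(q-p_j)$. Convexity gives $f-\tilde\phi\ge-O(\eta_{j+1})$ on $S_{\alpha|j}$, while $h\ge\eta_{j+1}$.

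Any remaining piece has an index which first differs from $\alpha$ at some place $j+1$. It lies within $O(\eta_{j+1})$ of $S_{\alpha|j}$, so $f-\tilde\phi\ge-O(\eta_{j+1})$ on it. There $|x-c_\alpha|\ge\varepsilon_j/2$, and hence $h\ge\eta_{j+1}/4$.

Thus $\tilde\phi-Mh$ is a support at $p$ for large $M$.

*Necessity.* Suppose that, for some $\alpha$, we have $E_{\alpha|k}\in W$ for all $k$ in an infinite set $J$. Put $f=-\eta_k(s-1)_+$ on $H_{\alpha|k}$ for $k\in J$, and $f=0$ elsewhere.

The function $f$ is $1$-Lipschitz on each piece. Consider points $q,q'$ of different pieces with $|f(q)|>|f(q')|$. Then $q\in H_{\alpha|k}$ for some $k\in J$, $s(q)>1$, and $|f(q)-f(q')|\le\eta_k$. We check that $|q-q'|\ge\eta_k/8$. This is clear if $s(q')<1/2$ or $y(q')=0$. For another hinge of level $k$, the coordinate $x$ gives it. For a hinge of level $m\neq k$, the coordinate $y$ gives it, since $\eta_m/2\le y\le3\eta_m$ where $s\ge1/2$, and $\eta_{i+1}\le\eta_i/8$ for all $i$. So $f$ is Lipschitz.

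By Proposition 7(b) and the first part of the proof, $f$ has supports at all points with $\lambda>0$. On $B\cap\{s>0\}$, the function $-y$ is a support at each point with $\lambda=0$. On $B\cap\{s<1\}$ we have $f=0$. Hence $f$ is admissible.

Suppose that $f$ has a support at the point $s=0$ of $F_\alpha$, and let $b$ be its coefficient of $y$. This support vanishes on $F_\alpha$. Evaluating it at the two ends of $V_\emptyset$ in $H_{\alpha|k}$, $k\in J$, gives

$$-b\eta_k\le O(\varepsilon_k),\qquad 2b\eta_k\le-\eta_k+O(\varepsilon_k).$$

Therefore $b\ge0$ and $b\le-1/2$, which is impossible. ■

**COROLLARY 9.** *For $n\ge4$ the family $\mathcal L_n$ is neither analytic nor coanalytic. For $n\ge6$ it does not belong to the $\sigma$-algebra generated by the analytic subsets of $\mathcal S_n$.*

**Proof.** The first assertion follows from Corollary 6 and the continuous map $E\mapsto A(E)$.

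For the second, let $\mathcal C$ be the class of subsets of $2^\omega$ of the form

$$Z=\bigcup_{\gamma\in\omega^\omega}\bigcap_kZ_{\gamma|k}$$

with all $Z_u$ coanalytic. We may assume that $Z_u$ decreases as $u$ is extended. For $\tau$ coding $u$ as in (2), choose a continuous map $z\mapsto E_\tau(z)$ such that $E_\tau(z)\in W$ exactly when $z\in Z_u$. For the other $\tau$ put $E_\tau(z)=2^{<\omega}$. By Proposition 8,

$$z\in Z\iff B(\mathbf E(z))\notin\mathcal L_n .$$

If $\mathcal L_n$ belonged to the $\sigma$-algebra generated by the analytic sets, then $\mathcal C$ would be contained in the corresponding $\sigma$-algebra of $2^\omega$.

It is classical that this inclusion fails (see [5, Sections 25 and 29]). Indeed, $\mathcal C$ contains the analytic and the coanalytic sets and is closed under countable unions and intersections, so it contains that $\sigma$-algebra. A universal coanalytic set yields a universal set for $\mathcal C$. By diagonalization $\mathcal C$ is not closed under complements, so it is strictly larger. ■

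The construction also shows how irregular a function must sometimes be to reveal a failure of globalization. For a non-negative function $m$ on a compact space $Y$, put $Y^{(0)}=Y$. Let $Y^{(\xi+1)}$ consist of the points of $Y^{(\xi)}$ at which the restriction of $m$ to $Y^{(\xi)}$ is not locally bounded, and take intersections at limit ordinals. Say that $m$ has *depth at most $\xi$* if $Y^{(\xi)}=\emptyset$. This is modelled on the Kechris–Woodin rank [6].

For admissible $f$, let $m_f(p)$ be the infimum of the norms of its local subgradients at $p$. For the functions behind the two obstructions of [9], $m_f$ is bounded and so has depth at most $1$.

**COROLLARY 10.** *For every countable ordinal $\xi$ there is $A\in\mathcal S_4\setminus\mathcal L_4$ on which every admissible Lipschitz function $f$ with $m_f$ of depth at most $\xi$ has a support at every point.*

**Proof.** We first find $E\in W$ for which the $\xi$-th derived set of $N_E$ on $2^\omega$ is non-empty. For $\xi=0$ any $E\in W$ will do. Otherwise write $\xi=\sup_j(\xi_j+1)$ with $\xi_1\le\xi_2\le\dots$, and take $E_j$ for $\xi_j$ by induction. Put

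$$E=\{0^j1^i:1\le i<j\}\cup\{0^j1^j\sigma:j\ge1,\ \sigma\in E_j\}.$$

Then $E\in W$ and $N_E(0^j1^j\beta)=j-1+N_{E_j}(\beta)$. For each $\zeta<\xi$, the $\zeta$-th derived set thus contains points tending to $(0,0,\dots)$ along which $N_E\to\infty$. Hence $(0,0,\dots)$ lies in the $\xi$-th derived set.

Take $A=A(E)$, which is not in $\mathcal L_4$. Let $f$ be admissible and Lipschitz, with no support at some point. By the proof of Proposition 8, (7) fails. So for some $k$ the distance of $g_k$ from the convex functions exceeds $\varepsilon_k(4L+1)$. In that hinge, Proposition 7(c) gives $m_f(Q_\beta)\ge2^{N_E(\beta)}$ for all $\beta$. Since $\beta\mapsto Q_\beta$ is a homeomorphic embedding, the $\xi$-th derived set of $m_f$ is non-empty. ■

Corollaries 9 and 10 concern only the Lipschitz property, and the sets used for them are disconnected. We leave open whether the dimensions $4$ and $6$ can be lowered, and whether the whole family $\mathcal G_n$ is coanalytic for $n\ge3$.
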